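# Dense Associative Memory for Recall from Weak Cues

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense associative memory with $N$ neurons and an energy of fixed degree $n\ge3$ keeps a given one of $K$ random patterns stable up to $K$ of order $N^{n-1}/\ln N$. We ask how many patterns it can hold if that pattern must be recovered, without errors, from a randomly corrupted cue whose overlap $m$ with it may tend to zero. We treat power and rectified power energies at loads $N^{1+\delta}\le K\le N^{n-1}$. For asynchronous sweeps in random order, recall is proved below the smaller of the stability threshold and a constant times $N^{n-1}m^{2(n-2)}$. In particular, no capacity is lost to leading order when $m\gg(\ln N)^{-1/(2n-4)}$. For synchronous updates we determine the threshold, including its constant, for every fixed number of steps and every $m$. The capacity formula of Krotov and Hopfield is the case $m=1$.

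## 1 Introduction

An associative memory [1] is useful because a little information about a pattern suffices to recover all of it. Its capacity, however, is usually computed by placing the network exactly at a stored pattern and asking whether it stays there. Krotov and Hopfield [2] used this test for an energy of degree $n$ and obtained the error-free capacity $N^{n-1}/(2(2n-3)!!\ln N)$. The test supplies the whole answer as the question, so it does not tell us how good a cue has to be.

Suppose that the cue is barely better than a guess, and agrees with the pattern on a fraction $(1+m)/2$ of the neurons with $m\to0$. Almost every neuron then follows the crosstalk of the other memories. Only the rare neurons at which the crosstalk nearly cancels can respond to the signal. Can they start a recall? How many memories can be stored if they are to succeed? How much is gained from each additional update?

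This paper studies these questions when the number of memories exceeds the number of neurons by a power of $N$. We prove a lower bound on the capacity for asynchronous updates, and matching upper and lower bounds for any fixed number of synchronous updates. The main difficulty is to count the responding neurons after the state has become correlated with all the memories. We do this by exchanging memory entries between neurons that have had the same history, an operation that the rest of the network cannot detect.

## 2 Associative memory with a weak cue

Fix $n\ge3$ and put $p=n-1$. The memories $\xi^1,\dots,\xi^K$ are independent and uniform in $\{\pm1\}^N$. The energy of a state $\sigma$ is
$$E=-\sum_{\mu=1}^K F(x^\mu),\qquad x^\mu=\xi^\mu\cdot\sigma,$$
where $F(x)=x^n$ or $F(x)=\max(x,0)^n$. Put $f=F'/n$ and $v=\mathbb E f(Z)^2$, with $Z$ standard normal. Then $v=(2n-3)!!$ for the power, and half of that for the rectified power.

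As in [2], an updated neuron takes the value of lower energy. In a tie it keeps its state. Thus it takes the sign of
$$H_i(\sigma)=\sum_{\mu}\xi_i^\mu\,\phi(x^\mu-\xi_i^\mu\sigma_i),\qquad \phi(x)=\frac{F(x+1)-F(x-1)}{2n\sqrt{vKN^p}}.\tag{1}$$
The target is $\xi=\xi^1$. The term $\mu=1$ is the *signal*, and the sum $G_i(\sigma)$ of the other terms is the *crosstalk*. At overlap $x^1/N=y\gg1/N$ the signal has size $(1+o(1))\lambda y^p$, where
$$\lambda=\sqrt{N^p/(vK)}.$$
The cue $\sigma^0$ is obtained by flipping each bit of $\xi$ independently with probability $(1-m)/2$, where $m=m(N)\in(0,1]$. **Throughout, $N\to\infty$ and $N^{1+\delta}\le K\le N^{n-1}$ for a fixed $\delta>0$.** We write "whp" for "with probability tending to one".

The Gaussian estimate of [2] says that $\xi$ is stable up to
$$K^*=\frac{N^{n-1}}{2v\ln N},\tag{2}$$
which corresponds to $\lambda=\sqrt{2\ln N}$. Rigorous work began with the quadratic model [3, 4] and with energy barriers in higher order models [5]. Stability below (2) was proved in [6] for the power energy and a closely related update rule. For a fixed fraction of random errors, correction in one step costs a factor $m^{2(n-1)}$ in capacity [7]. The closest earlier result is that of Burshtein [8], who removed this factor for fixed $m>0$ by allowing several steps. The recent guarantees of [9] assume that the signal exceeds the crosstalk at every neuron.

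For $m\to0$, treating the crosstalk as fresh noise suggests that the overlap grows when $\lambda m^{n-2}$ is large. This scale is known from tensor power iteration [10, 11], where the state is continuous and every coordinate responds linearly to the signal. Our first result shows that the binary network reaches it. A *sweep* updates all neurons one at a time, in a fresh uniformly random order.

**Theorem 1 (asynchronous updates).** *For every $\varepsilon>0$ there is $c=c(n,\varepsilon)>0$ such that, if*
$$K\le\min\big\{(1-\varepsilon)K^*,\ c\,N^{n-1}m^{2(n-2)}\big\},\tag{3}$$
*then whp the network reaches $\xi$ within $2+\log_2N$ sweeps and stays there. There is also $C=C(n)$ such that, if $m\to0$ and $K\ge CN^{n-1}m^{2(n-2)}$, the overlap after the first sweep tends to zero in probability.*

For synchronous updates, $\sigma^{t+1}$ is obtained by applying (1) to all neurons of $\sigma^t$ at once. The exact capacity is expressed through a process for a single neuron. For standard normals $Y,Y'$ with correlation $q$, let
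$$\kappa(q)=\mathbb E f(Y)f(Y')/v,\qquad\text{so that}\qquad \kappa'(q)=\mathbb E f'(Y)f'(Y')/v .$$
The Hermite expansion gives $\kappa(q)=\sum_k\kappa_kq^k$ with $\kappa_k\ge0$. Also $\kappa_p>0$, because $\mathbb Ef^{(p)}(Z)>0$.

Take parameters $m_\infty\in[0,1]$ and $e_0,e_1,\ldots\in[0,\infty]$. Let $\xi_*$ be a uniform sign, and let the sign $s_0$ be obtained by flipping it with probability $(1-m_\infty)/2$. Define successively
$$\gamma_t=g_t+\sum_{u<t}\kappa'(q_{tu})R_{tu}\,s_u,\qquad s_{t+1}=\operatorname{Sign}(\gamma_t+e_t\xi_*).\tag{4}$$
Here $q_{tu}=\mathbb Es_ts_u$. The $g_t$ are centered and jointly Gaussian, independent of $(\xi_*,s_0)$, with covariances $\kappa(q_{tu})$. The $R_{tu}$ are the coefficients of the orthogonal projection of $s_t$ onto the span of $g_0,\dots,g_{t-1}$. Processes of this kind were derived by the methods of statistical physics in [12, 13, 14].

Call $t$ *admissible* if every history $(s_0,\dots,s_t)$ has positive probability. Then $(q_{uw})_{u,w\le t}$ is positive definite, and so is $(\kappa(q_{uw}))$ by the Schur product theorem. Hence $g_t$ has conditional variance $d_t>0$ given the past, and $\gamma_t$ has a continuous positive density. If $e_t$ is finite, both values of $s_{t+1}$ are possible after every past.

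The *free process* has $m_\infty=0$ and all $e_t=0$, so all its times are admissible. For this process put
$$\Psi_t(e)=\mathbb P(|\gamma_t|\le e),\qquad \chi_t=\Psi_t'(0)>0 .$$
These depend only on $F$ and $t$. For example, $\chi_0=\sqrt{2/\pi}$ and $\chi_1=\sqrt{2/\pi}\,e^{-\kappa'(0)^2/\pi}$. Consider the recursion
$$\bar m_0=m,\qquad \bar e_t=\lambda\bar m_t^{\,p},\qquad \bar m_{t+1}=\Psi_t(\bar e_t).\tag{5}$$
Each ratio $\bar e_t/\lambda$ is continuous and nondecreasing in $\lambda$. So there is a unique real load $K_T(m)\le K^*$ at which $\bar e_{T-1}=\sqrt{2\ln N}$.

**Theorem 2 (synchronous updates).** *Fix $T\ge1$ and $\varepsilon>0$. The probability that $\sigma^T=\sigma^{T+1}=\xi$ tends to one if $K\le(1-\varepsilon)K_T(m)$, and to zero if $K\ge(1+\varepsilon)K_T(m)$.*

We have $K_1(m)=m^{2p}K^*$, which gives (2) at $m=1$. For $T\ge2$ put $\beta_T=(1-p^{1-T})/(2p-2)$. Replacing $\Psi_t(e)$ by $\chi_te$ in (5) and solving for the load gives
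$$K_T(m)\sim\frac{N^{p}}{v}\left[\frac{m^{2p^T}}{2\ln N}\prod_{t=0}^{T-2}\chi_t^{\,2p^{T-1-t}}\right]^{\frac{p-1}{p^T-1}}\qquad\text{if } m\ll(\ln N)^{-\beta_T}.\tag{6}$$
The condition on $m$ says that the right side is $o(K^*)$. At that load $\bar m_{T-1}\to0$, so $\bar e_0,\dots,\bar e_{T-2}\to0$, which justifies the replacement. If instead $m\gg(\ln N)^{-\beta_T}$, then $\bar e_{T-2}\to\infty$ at $K=K^*$, and $K_T(m)\sim K^*$.

The table shows the results for $F(x)=x^3$ and $m\ll(\ln N)^{-1/2}$.

| updates | capacity |
|---|---|
| one synchronous step | $\frac{N^2}{3}\cdot\frac{m^4}{2\ln N}$ |
| two synchronous steps | $\frac{N^2}{3}\big(\frac{2m^8}{\pi^2\ln N}\big)^{1/3}$ |
| three synchronous steps | $\frac{N^2}{3}\big(\frac{32m^{16}}{\pi^6\ln N}\big)^{1/7}$ |
| asynchronous sweeps | at least $cN^2m^2$ |

### Properties of the crosstalk

Below, $c$ and $C$ are positive constants and $\ell$ is a fixed power of $\ln N$. All three may change from line to line. The index $\nu$ runs over $2,\dots,K$. Each term of (1) can be written as
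$$\xi_i^\mu a(x^\mu)-\sigma_ib(x^\mu),\qquad a(x)=\tfrac{\phi(x+1)+\phi(x-1)}2,\quad b(x)=\tfrac{\phi(x+1)-\phi(x-1)}2.\tag{7}$$

A state is *quiet* if $|x^\nu|\le\sqrt N\ln N$ for all $\nu$. A tilde means that the argument of $\phi$ is clipped at $\pm2\sqrt N\ln N$. Thus $\tilde G=G$ at quiet states, $|\tilde a|\le\ell/\sqrt K$, and $|\tilde b|\le\ell/\sqrt{KN}$. For a set $J$ of neurons, a bar denotes the average over $J$, and
$$\omega_J^\nu=\tfrac{|J|}{|J|-1}\big(1-(\bar\xi_J^\nu)^2\big).$$
The following estimates are proved in Appendix A.

**Lemma 3.** *Uniformly in deterministic states $\sigma,\tau$, with $q=\sigma\cdot\tau/N$,*
$$\mathbb E\,\tilde G(\sigma)\tilde G(\tau)^{\mathsf T}=\kappa(q)I+\kappa'(q)\,\tau\sigma^{\mathsf T}/N+o(1)\tag{8}$$
*in operator norm. Whp, simultaneously for all $\sigma,\tau$ and all $J$ with $2\le|J|\le\ln N$,*
$$\|\tilde G(\sigma)\|\le C\sqrt N,\qquad \sum_{\nu\ \mathrm{even}}\omega_J^\nu\,\tilde a(x^\nu(\sigma))\,\tilde a(x^\nu(\tau))=\tfrac12\kappa(q)+o(1).\tag{9}$$
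*The second estimate also holds for odd $\nu$, and with $1$ in place of $\omega_J^\nu$.*

Let $H_i^{-\mu}$ be the field (1) without the term $\mu$, and put $\rho^\mu=\max_\pm|\phi(x^\mu\pm1)|$. We say that neuron $i$ *reads* memory $\mu$ if $|H_i^{-\mu}|\le\rho^\mu$. A neuron that does not read $\mu$ takes the sign of $H_i^{-\mu}$, whatever the value of $\xi_i^\mu$.

## 3 The case of asynchronous updates

This case is the simpler one. In the first sweep, the neurons that are still waiting act on the network only through their summed memory entries.

Label the neurons in the order of that sweep. Multiply the $i$-th entries of the state and of all memories by $\sigma_i^0$. The cue becomes $(1,\dots,1)$, the target has independent entries of mean $m$, and the other memories remain uniform.

Let $\mathcal F_i$ be generated by the sums $\sum_j\xi_j^\mu$ and the entries $\xi_j^\mu$ with $j<i$. By (7) and induction, $\mathcal F_i$ determines the state $\sigma$ that neuron $i$ meets, together with all its overlaps. Given $\mathcal F_i$, the entries $\xi_i^1,\dots,\xi_i^K$ are independent, with means
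$$r_i^\mu=\frac1{N-i+1}\sum_{j\ge i}\xi_j^\mu .$$

Fix a small $\theta>0$ and consider $i\le(1-\theta)N$. By Hoeffding's inequality, whp all $|r_i^\nu|$ and $|r_i^1-m|$ are $O(\sqrt{\ln N/N})$. By (7), the conditional mean of $G_i$ is the average of $G_j(\sigma)$ over $j\ge i$. At a quiet state, (9) bounds this mean by $C/\sqrt\theta$ and shows that the conditional variance is $1+o(1)$.

Stop the sweep as soon as quietness or one of these $\mathcal F_i$-measurable bounds fails. Before that time, the Berry–Esseen theorem approximates the conditional distribution function of $G_i$ by a normal one with error $\ell/\sqrt K=o(N^{-1/2})$. The same holds if one memory is omitted.

The update changes $x^\mu$ by $\xi_i^\mu(\sigma_i'-1)$, where $\sigma_i'$ is the new value. Let $\Delta_i^\mu$ be the conditional mean of this change. Since $H_i^{-\mu}$ is conditionally independent of $\xi_i^\mu$,
$$|\Delta_i^\mu|\le\mathbb P(i\text{ reads }\mu\mid\mathcal F_i)+2|r_i^\mu|\le C\rho^\mu+2|r_i^\mu|+o(N^{-1/2}),\tag{10}$$
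with $C$ independent of $\theta$. By the maximal form of Azuma's inequality, whp the martingale parts of all the $x^\mu$ stay $O(\sqrt{N\ln N})$. For $\nu\ge2$ we have $\rho^\nu\le\ell/\sqrt K$, so (10) gives $|x^\nu|=O(\sqrt{N\ln N})$ up to and including the stopping time. Hence whp the sweep is not stopped before $(1-\theta)N$.

**Growth of the overlap.** Assume (3). Then $\lambda\to\infty$, and $L=\lambda m^{p-1}$ exceeds any prescribed constant if $c$ is small enough. Since $K\ge N^{1+\delta}$, this makes $m$ larger than $N^{-1/2}$ by a power of $N$.

Write $y=x^1/N$ and suppose $y\ge m/2$. For fixed $G_i$, the new value $\sigma_i'$ is a nondecreasing function of $\xi_i$. It is therefore either constant or equal to $\xi_i$, and it equals $\xi_i$ if $|G_i|<\phi(x^1-1)$. Consequently
$$\Delta_i^1\ge c_\theta\min(1,\lambda y^p)-3m.\tag{11}$$

Suppose first that $m\to0$. Put $y_i=m+N^{-1}\sum_{j<i}\Delta_j^1$, which differs from the actual overlap by $o(m)$. If $L$ is large in terms of $\theta$, induction and (11) give
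$$y_{i+1}-y_i\ge c_\theta'\min(1,\lambda y_i^p)/N.$$
Passing from a level $y$ to $2y$ thus takes at most $1+C_\theta N(y+\lambda^{-1}y^{1-p})$ updates. Summing over the levels $2^jm$, we reach $\lambda^{-1/(2p)}$ within
$$C_\theta N\big(\lambda^{-1/(2p)}+1/L\big)+O(\ln N)\le\theta N$$
updates. From then on the signal is at least $c\sqrt\lambda\to\infty$.

If $m$ is bounded away from zero, the signal tends to infinity as long as $y\ge m/2$. Then $\Delta_i^1\ge1-r_i^1-o(1)\ge-o(1)$, so $y$ does stay above $m/2$. By passing to subsequences, these two cases cover all $m$.

In both cases each update with $\theta N< i\le(1-\theta)N$ is correct with conditional probability $1-o(1)$. So whp the first sweep leaves at most $3\theta N$ errors. Appendix B shows that, for $\theta$ small in terms of $\varepsilon$, whp $\xi$ is stable and every later sweep at least halves the number of errors. This proves the first statement of Theorem 1.

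**Absence of growth.** For the second statement put $m'=\max(m,\ln N/\sqrt N)$. A large constant $C(n)$ makes $\lambda m'^{\,p-1}$ small. Then (10) gives $|\Delta_i^1|\le4m'$ as long as $|y|\le10m'$. Hence $|y|\le(5+o(1))m'$ up to time $(1-\theta)N$. The remaining updates change $y$ by at most $2\theta+o(1)$, and $\theta$ is arbitrary. ∎

## 4 The case of synchronous updates

After one synchronous step no neuron is left waiting, and a finer description of the crosstalk is needed. Write $G^t=G(\sigma^t)$, $H^t=H(\sigma^t)$ and $m_t=\xi\cdot\sigma^t/N$. Limits of random quantities are in probability, and $O_P$ denotes a bound in probability.

**Proposition 4.** *Fix $t$. Suppose that $m\to m_\infty$, that $\phi(Nm_u\pm1)\to e_u$ for $u<t$, and that $t$ is admissible for the process (4) with these parameters.*

*(i) Whp $\sigma^0,\dots,\sigma^t$ are quiet.*

*(ii) The empirical law of $(\xi_i,\sigma_i^0,\dots,\sigma_i^t,G_i^0,\dots,G_i^t)$ converges weakly to the law of $(\xi_*,s_0,\dots,s_t,\gamma_0,\dots,\gamma_t)$.*

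*(iii) Let $\eta$ be deterministic with $N^{-1/2}\le\eta\to0$, and let $z$ be a function of $\xi,\sigma^0,\dots,\sigma^t$. Then $\#\{i:|G_i^t-z|\le\eta\}/(\eta N)=O_P(1)$. For $z=0$ this ratio converges to twice the density of $\gamma_t$ at zero.*

*(iv) Whp $\max_i|G_i^t|\le(1+o(1))\sqrt{2\ln N}$. If $e_0,\dots,e_{t-1}$ are finite, then whp also $\min_i\xi_iG_i^t\le-(1-o(1))\sqrt{2\ln N}$.*

The four parts are proved together by induction on $t$, in the order listed. Parts (i), (iii) and (iv) are proved in this section, and part (ii) in Section 5.

### Neurons that read a memory

The cue can be generated by putting each neuron into a set $I$ with probability $m$, copying $\xi$ on $I$, and using independent uniform signs elsewhere. Let $I_t^\mu$ be the set of neurons that read $\mu$ at some time $u<t$, together with $I$ if $\mu=1$. We claim that whp, for all $\mu$,
$$\Big|\sum_{i\notin I_t^\mu}\xi_i^\mu\sigma_i^t\Big|\le C\sqrt{N\ln N}.\tag{12}$$

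Condition on $I$, on the cue and on the other memories. Guess the $t$ integers $x^\mu(\sigma^0),\dots,x^\mu(\sigma^{t-1})$. Simulate the network with the guessed values, inspecting $\xi_i^\mu$ only when neuron $i$ reads $\mu$. The bits that remain unknown at the end are independent uniform signs, given everything the simulation has used. By Hoeffding's inequality, the simulated version of (12) fails with probability at most $2N^{-C^2/2}$. Take a union bound over the $(2N+1)^t$ guesses and the $K$ memories. The correct guess reproduces the true dynamics, so (12) follows.

**Proof of (i).** Suppose that $i$ reads some $\nu\ge2$ at a quiet state $\sigma^u$. Then $|H_i^u|\le2\rho^\nu\le N^{-1/2}$. So $G_i^u$ is within $N^{-1/2}$ of one of the four numbers $\pm\phi(Nm_u\pm1)$. Part (iii) at the earlier times gives $\max_\nu|I_t^\nu|=O_P(\sqrt N)$. By (12), $\sigma^t$ is quiet whp. ∎

### Neurons with a common history

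Fix disjoint groups of neurons, each of size between $2$ and $\ln N$. Let $\mathcal F$ be generated by $\xi$, the cue, all memory entries outside the groups, and the sum of each memory over each group. Given $\mathcal F$, the entries of $\xi^\nu$ within a group are uniformly permuted, independently for different memories and groups. Similar shuffling is used in the study of random regular digraphs [15].

Prescribe a common history $(s_0,\dots,s_t)$ for each group, and run the network with the members forced to follow it. The overlaps depend on a group only through its sums. By (7) and induction on time, **the forced path and all its overlaps are $\mathcal F$-measurable.** Along this path, a member $i$ of a group $J$ has
$$G_i^u=\bar G_J^u+D_i^u,\qquad D_i^u=\sum_\nu(\xi_i^\nu-\bar\xi_J^\nu)\,a(x^\nu(\sigma^u)),\tag{13}$$
where $\bar G_J^u$ is $\mathcal F$-measurable. The arrays $D_J=(D_i^u)_{i\in J,\,u\le t}$ of different groups are conditionally independent.

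The groups have the prescribed histories in the true network exactly when they start correctly and their fields along the forced path give the prescribed signs. In that case the two paths coincide. This event has the form
$$\bigcap_J\{D_J\in B_J\},\tag{14}$$
where each $B_J$ is an $\mathcal F$-measurable box, possibly empty, that constrains only the times $u<t$.

Call $J$ *regular* for a path if the path is quiet and all the sums in Lemma 3, taken for $J$ and $\sigma^u,\sigma^w$, are within $o(1)$ of $\frac12\kappa(q_{uw})$. By (i), (ii) and Lemma 3, the deterministic tolerance $o(1)$ can be chosen so that whp every group is regular for the true path. For a forced path, regularity of the forced groups is $\mathcal F$-measurable.

The conditional covariance of $D_J$ is $(\delta_{ij}-1/|J|)\Lambda_{uw}$, where
$$\Lambda_{uw}=\sum_\nu\omega_J^\nu\, a(x^\nu(\sigma^u))\,a(x^\nu(\sigma^w)).$$
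We use the multivariate Berry–Esseen theorem [16]. If independent centered vectors $X_k\in\mathbb R^d$ have a sum with identity covariance, then the probability that the sum lies in a convex set differs from the standard Gaussian probability by at most $(42d^{1/4}+16)\sum_k\mathbb E\|X_k\|^3$.

For a regular group, $\Lambda$ is bounded below and each summand of $D_J$ has norm at most $\ell/\sqrt K$. Applying the theorem on the subspace $\sum_iD_i=0$ gives, for convex $A$,
$$\big|\mathbb P(D_J\in A\mid\mathcal F)-\mathbb P\big((Z_i-\bar Z)_{i\in J}\in A\big)\big|\le\ell/\sqrt K,\tag{15}$$
where the $Z_i$ are independent $N(0,\Lambda)$ vectors. The same holds separately for the contributions of even and odd $\nu$, with their own covariances.

**Proof of (iii).** Fix a history $s$ and a constant $\eta_0\in(0,1)$. For $i\ne j$ put
$$X_{ij}=\mathbf 1\{i,j\text{ have history }s,\ \{i,j\}\text{ is regular}\}\left(\frac{\mathbf 1\{|G_i^t-z|\le\eta\}}{\eta}-\frac{\mathbf 1\{|G_i^t-z|\le\eta_0\}}{\eta_0}\right).$$
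Force the pair to follow $s$. Then $z$ becomes $\mathcal F$-measurable. Under the Gaussian law in (15), the density of $D_i^t$ given the earlier times is bounded and Lipschitz, with constants independent of $N$ and $\eta_0$. The box involves only those earlier times. Since $\ell/(\eta\sqrt K)\to0$, for large $N$ we get
$$|\mathbb E(X_{ij}\mid\mathcal F)|\le C\eta_0,\qquad \mathbb E|X_{ij}|\le C .$$

For two disjoint pairs, force both. By (14), $X_{ij}X_{kl}$ is a product of two conditionally independent factors, and the same estimate applies to each. Hence $|\mathbb EX_{ij}X_{kl}|\le C\eta_0^2$. The $O(N^3)$ products from intersecting pairs have expectations $O(\sqrt N)$, because $|X_{kl}|\le\sqrt N$. Therefore
$$\mathbb E\Big(N^{-2}\sum_{i\ne j}X_{ij}\Big)^2\le C\eta_0^2+o(1).$$

Let $N_s$ count the neurons with history $s$, and let $Q_s(\eta)$ count those among them with $|G_i^t-z|\le\eta$. Whp
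$$\sum_{i\ne j}X_{ij}=(N_s-1)\big(Q_s(\eta)/\eta-Q_s(\eta_0)/\eta_0\big),$$
and $N_s\ge cN$ by admissibility. Summing over $s$, the ratios in (iii) for the widths $\eta$ and $\eta_0$ differ by $O_P(\eta_0)$, with constants independent of $\eta_0$. The ratio for $\eta_0$ is at most $1/\eta_0$, which gives the first assertion. For $z=0$ it converges by (ii) to $\mathbb P(|\gamma_t|\le\eta_0)/\eta_0$. Letting $\eta_0\to0$ gives the second. ∎

**Proof of (iv).** Fix $\varepsilon>0$ and an integer $k\ge2$. Take a group $J$ of size $k$ and a member $i$. Apply Hoeffding's inequality to (13) for each of the $2^{t+1}$ histories, using $\sum_\nu a^2=1+o(1)$. The probability that $J$ has a common history, is regular, and satisfies $|D_i^t|\ge(1+\varepsilon)\sqrt{2\ln N}$ is $o(1/N)$. So whp there are $o(N^{k-1})$ such pairs $(J,i)$.

By (ii), every history is shared by at least $cN$ neurons with $|G_j^t|\le C$. A single neuron with $(1-1/k)|G_i^t|-C\ge(1+\varepsilon)\sqrt{2\ln N}$ would form at least $c'N^{k-1}$ such pairs with them. Since $k$ and $\varepsilon$ are arbitrary, the upper bound follows.

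For the lower bound define
$$y_u=-\sqrt{2(1-\varepsilon)\ln N}\;\kappa(q_{ut}),\qquad u\le t .$$
Then $y_t=-\sqrt{2(1-\varepsilon)\ln N}$ and $y^{\mathsf T}(\kappa(q_{uw}))^{-1}y=2(1-\varepsilon)\ln N$. Choose a history with $s_0=1$ and $s_{u+1}y_u\ge0$ for $u<t$. Since the $e_u$ are finite, whp at least $cN$ neurons have this history and $\xi_i=1$. Divide them, in the order of their indices, into groups of size $k=\lfloor(\ln N)^{3/4}\rfloor$, discarding the remainder.

For given $\xi$ and a given path, these groups are deterministic. The event that this path occurs is an $\mathcal F$-measurable event intersected with (14). So, given the path and $\mathcal F$, the arrays $D_J$ are independent, each conditioned on its own box.

Call a group *good* if it is regular, $|\bar G_J^t|\le C_0$, and $s_{u+1}\bar H_J^u\ge c_0$ for all $u<t$. For suitable constants, whp at least half of the groups are good. Indeed, the norm bound in (9) controls $\bar G_J^t$. Also $s_{u+1}H_i^u=|H_i^u|$ for all members, and by (ii) the fraction of neurons with $|H_i^u|<2c_0$ is small when $c_0$ is small.

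Consider the array whose first row is $y$ and whose other rows are $-y/(k-1)=o(1)$. Suppose that every entry of $D_J$ is within $c_0/2$ of this array. All members receive the same signal, so for a good group $D_J\in B_J$. Moreover, its first member has $G_i^t\le y_t+O(1)$.

For this to happen it suffices that the even and the odd memories each produce half of the array, to within $c_0/4$. We use the Gaussian inequality
$$\mathbb P(Z\in z+A)\ge e^{-z^{\mathsf T}S^{-1}z/2}\,\mathbb P(Z\in A),$$
valid for $Z\sim N(0,S)$ and symmetric $A$. Applied to each $Z_i$, with $A$ a small fixed cube, it shows that each of the two events has Gaussian probability at least
$$c^kN^{-(1-\varepsilon)/2-o(1)}=N^{-(1-\varepsilon)/2-o(1)}.$$
This is much larger than the error in (15). The two events are independent given $\mathcal F$, so their intersection has probability at least $N^{-1+\varepsilon-o(1)}$. It implies $D_J\in B_J$, so conditioning on the box can only increase this probability. There are $N^{1-o(1)}$ independent good groups, and whp one of them succeeds. ∎

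### From the crosstalk to the capacity

We now prove Theorem 2. Since $\bar e_{T-1}/\lambda$ is nondecreasing in $\lambda$, its two hypotheses imply, respectively, that $\bar e_{T-1}/\sqrt{2\ln N}$ is at least $1+\varepsilon'$ or at most $1-\varepsilon'$, for some $\varepsilon'>0$. Pass to a subsequence on which $m$, all $\bar e_t$ with $t<T$, $\lambda m^{p-1}$ and $\lambda/\sqrt{2\ln N}$ converge in $[0,\infty]$. Put $e_t=\lim\bar e_t$.

Part (iv), with $t=0$ and the cue $\xi$, shows that whp $\xi$ is stable if $\lim\lambda/\sqrt{2\ln N}>1$, and unstable if this limit is below one. In the latter case $K>K_T(m)$ and we are done. So assume that the limit is at least one. Then $m_c=\lambda^{-1/(p-1)}$ tends to zero, and it exceeds $N^{-1/2}$ by a power of $N$.

Suppose first that $m=O(m_c)$. If $m_u=O_P(m_c)$ for $u\le t$, then the signals at these times are $O_P(m_c)$. Part (iii) gives $|I_{t+1}^1|=O_P(m_cN)$, and (12) gives $m_{t+1}=O_P(m_c)$. So recall fails. Also $\bar e_{T-1}\to0$, in agreement with the theorem.

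Now suppose that $m/m_c\to\infty$. We claim that, for $t<T$,
$$t\text{ is admissible and }m_t/\bar m_t\to1,\quad\text{provided }\lim\bar m_u<1\text{ for all }u<t.\tag{16}$$
For $t=0$ this follows from $m\sqrt N\to\infty$. Assume it up to time $t$, and assume $\lim\bar m_t<1$. Then $m_\infty<1$ and $e_0,\dots,e_{t-1}$ are finite, so every value of $(\xi_*,s_0,\dots,s_t)$ has positive probability. Hence $t+1$ is admissible, even if $e_t=\infty$. The signal at time $t$ has size $(1+o(1))\bar e_t$. There are three cases.

* If $e_t=\infty$, then $m_{t+1}\to1$ by (ii), and $\bar m_{t+1}\to1$.
* If $0<e_t<\infty$, then $\bar m_t\to0$ because $\lambda\to\infty$. Going backwards in (5), all earlier $e_u$ and $m_\infty$ vanish. Thus $\gamma_t$ belongs to the free process and is independent of $\xi_*$. Part (ii) gives $m_{t+1}\to\Psi_t(e_t)$.
* If $e_t=0$, the process is again free, and $\bar m_{u+1}/\bar m_u\sim\chi_u\lambda\bar m_u^{p-1}\to\infty$ for $u\le t$. Apply (iii) with widths slightly above and below $\bar e_u$. It shows that $(1+o(1))\bar m_{u+1}N$ neurons read the target at time $u$, and that all but a vanishing fraction of them copy $\xi_i$. The readers at time $t$ therefore make up almost all of $I_{t+1}^1$. By (12), $m_{t+1}/\bar m_{t+1}\to1$.

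This proves (16).

Suppose that $\bar e_{T-1}\ge(1+\varepsilon')\sqrt{2\ln N}$. Then $\xi$ is stable whp, since $\lambda\ge\bar e_{T-1}$. Let $t$ be the first time with $\bar m_t\to1$, or $T-1$ if there is no earlier one. By (16), the signal at time $t$ is at least $(1-o(1))\bar e_{T-1}$. By (iv) it exceeds the crosstalk at every neuron, so $\sigma^{t+1}=\xi$.

Finally, suppose that $\bar e_{T-1}\le(1-\varepsilon')\sqrt{2\ln N}$. Then $\lim\bar m_{T-1}<1$. Since $\bar m_u\to1$ would imply $\bar m_{u+1}\to1$, all earlier limits are below one, and $e_0,\dots,e_{T-2}$ are finite. By (16) and the second half of (iv), whp some neuron of $\sigma^T$ is wrong. ∎

## 5 Relationship to a single neuron with Gaussian input

It remains to prove part (ii) of Proposition 4. We use Gaussian conditioning, as in the analysis of iterative algorithms for spin glasses [17, 18]. It is transferred to binary memories by Lindeberg's replacement method [19], applied to exponential moments. A comparison on the exponential scale was used for Langevin dynamics in [20].

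Put $Y_i=(\xi_i,\sigma_i^0,\dots,\sigma_i^t,G_i^0,\dots,G_i^{t-1})$. Its empirical law has the required limit. For $t=0$ this is the law of large numbers. For $t\ge1$ it follows from (ii) at time $t-1$, since $\gamma_{t-1}$ has a density.

Condition on $\xi$ and $\sigma^0$. Let $\mathcal P$ be the set of paths $\pi=(\sigma^0,\dots,\sigma^t)$ whose mutual overlaps are within $o(1)$ of $q_{uw}$, the tolerance being chosen so that the true path is in $\mathcal P$ whp. For a deterministic $\pi\in\mathcal P$, let $\mathbf G=(\tilde G(\sigma^u))_{u\le t}$ and let $\Sigma$ be its covariance. All estimates below are uniform in $\pi$.

**The covariance is bounded below.** Put $\hat\sigma^u=\sigma^u/\sqrt N$. By (8) and the expansion of $\kappa$, the quadratic form of $\Sigma$ at $z=(z^u)$ is
$$\sum_k(k+1)\kappa_k\Big\|\operatorname{Sym}\sum_uz^u\otimes(\hat\sigma^u)^{\otimes k}\Big\|^2+o(\|z\|^2),$$
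where Sym denotes symmetrization. By admissibility there are bounded vectors $\zeta^u$ with $\zeta^u\cdot\hat\sigma^w=\delta_{uw}$. Contract the tensor of index $k=p$ with $p$ copies of $\zeta^u$. Since $p\ge2$, the result is
$$\big(z^u+p(z^u\cdot\zeta^u)\hat\sigma^u\big)/(p+1).$$
The vector $z^u$ is a bounded linear function of this result. As $\kappa_p>0$, we obtain $cI\preceq\Sigma\preceq CI$.

**Replacement by a Gaussian vector.** Let $\mathbf G'$ be centered Gaussian with covariance $\Sigma$. Suppose that $\|\nabla A\|\le C\sqrt N$, and that the second and third derivatives of $A$ are bounded as multilinear forms in the Euclidean norm. Then
$$\ln\mathbb Ee^{A(\mathbf G)}=\ln\mathbb Ee^{A(\mathbf G')}+o(N).\tag{17}$$

To see this, write each vector as a sum of $K-1$ independent centered terms, with the same covariance in both sums. Let $U$ be a term of either sum, and put $h=\sqrt{N/K}$. For fixed $y$,
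$$|\nabla A(y)\cdot U|+\|U\|\le\ell hS,$$
where $S\ge1$ has a uniformly sub-Gaussian tail. For a binary memory this is (21) in Appendix A. For a Gaussian term it follows from $\Sigma\preceq CI$. In particular, $|A(y+U)-A(y)|\le\ell hS+\ell h^2S^2$. Taylor's formula gives
$$\mathbb Ee^{A(y+U)-A(y)}=1+\tfrac12\mathbb E\big[(\nabla A(y)\cdot U)^2+\nabla^2A(y)[U,U]\big]+O(\ell h^3).$$
The middle term is $O(h^2)$ and is the same in both cases. Each replacement thus changes the expectation by a factor $1+O(\ell h^3)$. Since $K\ell h^3=o(N)$, (17) follows.

**The new part of the crosstalk.** Let the symbol $<$ refer to the times $u<t$, and put
$$W=\tilde G(\sigma^t)-\Sigma_{t<}\Sigma_{<<}^{-1}\mathbf G^{<}.$$
By (8), $\Sigma$ differs from $(\kappa(q_{uw}))\otimes I$ by a matrix of bounded rank and norm, plus $o(1)$. So the covariance of $W$ differs from $d_tI$ in the same way.

Let $\varphi(Y,w)$ be bounded, with three bounded derivatives in its real arguments, and with $\mathbb E\varphi(Y,\sqrt{d_t}Z)=0$ for every $Y$. Put $\Phi_\pi=\sum_i\varphi(Y_i,W_i)$, regarded as a function of $\mathbf G$. For the Gaussian vector, $W$ is independent of the earlier times. Given those times, $\Phi_\pi$ has mean $o(N)$ and is $C\sqrt N$-Lipschitz in $W$. Gaussian concentration gives, for fixed $\beta$,
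$$\mathbb E\big(e^{\beta\Phi_\pi}\mid\mathbf G'^{<}\big)\le e^{C\beta^2N+o(N)}.\tag{18}$$

To select the true path, let $\psi(x)=1/(1+e^{-x/\Theta})$ with a fixed $\Theta>0$, and define
$$L_\pi=\sum_{u<t}\sum_i\ln\psi\big(\sigma_i^{u+1}H_i^u\big).$$
Here $H_i^u$ is the signal, which is determined by $\xi$ and $\pi$, plus the corresponding coordinate of $\mathbf G$.

Realize all the vectors $\mathbf G'$ through one Gaussian field on $\{\pm1\}^N$ with the covariance of $\tilde G$. Since $\psi(x)+\psi(-x)=1$, the sum of $e^{L_\pi}$ over all paths from $\sigma^0$ equals one. Also $L_\pi$ involves only the crosstalk at times $u<t$. So (18) gives, for the Gaussian field,
$$\sum_{\pi\in\mathcal P}\mathbb Ee^{L_\pi+\beta\Phi_\pi}\le e^{C\beta^2N+o(N)},\tag{19}$$
with $C$ independent of $\Theta$.

The exponent is a sum over neurons of functions with three bounded derivatives, composed with the bounded linear map $\mathbf G\mapsto(\mathbf G,W)$. Hence (17) applies, and (19) holds for the binary memories as well.

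The true path is quiet whp by (i), and on it $L_\pi\ge-\sum_{u,i}e^{-|H_i^u|/\Theta}$. The limiting fields have no atom at zero. So for any $\alpha>0$ we can choose $\Theta$ such that $L_\pi\ge-\alpha N$ whp. Markov's inequality and (19) give, for the true path and fixed $\eta>0$,
$$\mathbb P(\Phi_\pi\ge\eta N)\le o(1)+e^{N(\alpha-\beta\eta+C\beta^2+o(1))}.$$
This tends to zero for $\beta=\eta/(2C)$ and $\alpha<\eta^2/(4C)$. The same applies to $-\varphi$. A general smooth test function is reduced to this case by subtracting its Gaussian average. Therefore the empirical law of $(Y_i,W_i)$ converges, and in the limit $W$ is an independent $N(0,d_t)$ variable.

**The predictable part.** For $u<t$, define vectors $z^u$ by
$$\sum_{w<t}\kappa(q_{uw})z^w=G^u-\sum_{w<u}\kappa'(q_{uw})R_{uw}\sigma^w .$$
By induction the coordinates of the right side have the empirical limit $g_u$. By (9), $\|z^w\|=O(\sqrt N)$, so first moments converge as well. The definition of $R$ then gives $\sigma^u\cdot z^w/N\to R_{uw}$ for $u\le t$ and $w<t$. Here $R_{uw}=0$ for $w\ge u$, because $s_u$ is independent of the parts of $g_u,g_{u+1},\dots$ that are orthogonal to $g_0,\dots,g_{u-1}$.

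Substituting in (8), we find $\Sigma_{<<}z=\mathbf G^<+o(\sqrt N)$ in norm. Consequently
$$G^t=W+\sum_{w<t}\kappa(q_{tw})z^w+\sum_{w<t}\kappa'(q_{tw})R_{tw}\sigma^w+o(\sqrt N).\tag{20}$$
The first sum has the empirical limit $\mathbb E(g_t\mid g_0,\dots,g_{t-1})$. Together with $W$ it gives $g_t$, and (20) becomes (4). This proves (ii) and completes the induction. ∎

## 6 Discussion and conclusions

How much of the capacity (2) survives when the cue is poor? We have obtained three answers, all for random memories, random corruption and $N^{1+\delta}\le K\le N^{n-1}$.

First, with asynchronous sweeps the whole capacity survives, including its constant, as long as $m\gg(\ln N)^{-1/(2n-4)}$. The fraction of wrong bits may therefore tend to one half, whereas in [8] it is fixed below one half.

Second, weaker cues are recalled at loads of order $N^{n-1}m^{2(n-2)}$. This exceeds the one-step capacity by a factor of order $\ln N/m^2$. For the cubic energy and $m=N^{-1/5}$, it raises the order from $N^{6/5}/\ln N$ to $N^{8/5}$.

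Third, each fixed number $T$ of synchronous steps has a sharp capacity. The exponent of $m$ in (6) decreases from $2(n-1)$ at $T=1$ towards $2(n-2)$ as $T$ grows.

The negative results concern limited time: one sweep in Theorem 1, and any fixed number of steps in Theorem 2. We have not proved that recall remains impossible above the scale $N^{n-1}m^{2(n-2)}$ when the network runs indefinitely. The best constant in (3) is also left open.

## Appendix A. Details of the crosstalk estimates

We prove Lemma 3. One memory contributes to $\tilde G(\sigma)$ the vector $V=\xi^\nu\tilde a(x^\nu)-\sigma\tilde b(x^\nu)$. It is centered, because $\xi_i^\nu$ is independent of $x^\nu-\xi_i^\nu\sigma_i$. The bounds on $\tilde a$ and $\tilde b$ give, for every $z\in\mathbb R^N$,
$$\|V\|\le\ell\sqrt{N/K},\qquad |z\cdot V|\le\ell K^{-1/2}\big(|z\cdot\xi^\nu|+\|z\|\big).\tag{21}$$

The diagonal entries of the matrix in (8) are $(K-1)\mathbb E\tilde\phi(X)\tilde\phi(X')$, where $X,X'$ are the scalar products of one memory with $\sigma,\tau$, omitting neuron $i$. For $i\ne j$, averaging over the entries at $i$ and $j$ gives
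$$(K-1)\,\tau_i\sigma_j\,\mathbb E\tilde b(X)\tilde b(X'),$$
where now both neurons are omitted.

The functions $\sqrt{vK}\,\tilde\phi(y\sqrt N)$ and $\sqrt{vKN}\,\tilde b(y\sqrt N)$ converge locally uniformly to $f(y)$ and $f'(y)$, and are bounded by a fixed polynomial in $|y|$. By the bivariate central limit theorem and uniform integrability, the diagonal entries are $\kappa(q)+o(1)$ and the others are $(\kappa'(q)\tau_i\sigma_j+o(1))/N$. The errors are uniform, as one sees by taking subsequences on which $q$ converges. This proves (8).

For $\|z\|=\sqrt N$, equations (8) and (21) give
$$\mathbb Ee^{z\cdot V}\le1+CN/K+\ell(N/K)^{3/2}.$$
Hence $\mathbb Ee^{z\cdot\tilde G(\sigma)}\le e^{CN}$. A union bound over all $\sigma$, and over a net of at most $5^N$ vectors $z$ with mesh $\sqrt N/2$, proves the norm bound in (9).

For the sums in (9), note that $0\le\omega_J^\nu\le2$ and $\mathbb E\omega_J^\nu=1$. Omitting $J$ from the overlaps changes $\tilde a$ by at most $\ell/\sqrt{KN}$ and makes it independent of $\omega_J^\nu$. So each sum has mean $\frac12\kappa(q)+o(1)$. Its terms are independent and bounded by $\ell/K$. By Hoeffding's inequality, a deviation of $N^{-\delta/4}$ has probability at most $2\exp(-N^{1+\delta/2}/\ell)$. There are at most $8^N$ triples $(\sigma,\tau,J)$, so a union bound finishes the proof. ∎

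## Appendix B. Removal of the last errors

Assume $K\le(1-\varepsilon)K^*$, and change signs so that $\xi=(1,\dots,1)$. By Proposition 4(iv) with $t=0$ and the cue $\xi$, whp $H_i(\xi)\ge c\lambda$ for all $i$. In particular $\xi$ is stable. We extend this to nearby states by a union bound over error sets, following the strategy of Komlós and Paturi [4].

Let $1\le k\le N$ and $r=k/N$. Fix sets $A,B$ of size at most $k$, and let $\sigma$ be wrong exactly on $A$. Consider
$$S=\lambda^{-1}\sum_{i\in B}\big(H_i(\xi)-H_i(\sigma)\big).$$
We have $|\phi'(x)|/\lambda\le p(|x|+1)^{p-1}N^{-p}$. So the target contributes $O(kr)$ to $S$.

Every other memory contributes an independent centered variable $X$. Let $z,z_A,z_B$ be the sums of its entries over all neurons, over $A$ and over $B$. The variable $Y=1+|z|/\sqrt N+(|z_A|+|z_B|)/\sqrt k$ is uniformly sub-Gaussian. By (7),
$$|X|\le C\big(|z_Az_B|+k\big)\big(|z|+2|z_A|+2\big)^{p-1}N^{-p}\le CrY^2\min(1,Y/\sqrt N)^{p-1}.$$
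For $0<\beta\le c/r$ this gives $\mathbb Ee^{\beta X}\le1+C\beta^2r^2N^{1-p}$.

Take $\beta=c\sqrt{\ln(e/r)/r}$ and use $K\le N^p$. For a large constant $C'$,
$$\mathbb P\big(S>C'k\sqrt{r\ln(e/r)}\big)\le(e/r)^{-4k}.$$
There are at most $(e/r)^{2k}$ pairs $(A,B)$, and $\sum_{k\le N}(eN/k)^{-2k}\to0$. So whp $S\le C'k\sqrt{r\ln(e/r)}$ for all $k$, $A$ and $B$.

Call a neuron *misdirected* if $H_i(\sigma)\le0$. Each misdirected member of $B$ contributes at least $c$ to $S$. Take for $B$ all misdirected neurons, or $k$ of them if there are more. For small $r$ the second possibility contradicts the bound on $S$. Thus every state with at most $k$ errors has at most $Ck\sqrt{r\ln(e/r)}$ misdirected neurons.

Now fix memories with this property, and start a sweep with $k\ge1$ errors, where $r\le3\theta$ and $\theta$ is small. Until $k/2$ updates have given a wrong value, the state has at most $2k$ errors. It therefore has at most $M=Ck\sqrt{r\ln(e/r)}$ misdirected neurons. When $j$ neurons remain, the next one is misdirected with conditional probability at most $\min(1,M/j)$. For small $\theta$ these bounds sum to at most
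$$M\big(1+\ln(N/M)\big)\le kr^{1/3}.$$

By Chernoff's bound, the probability of $k/2$ or more wrong updates is at most $(2er^{1/3})^{k/2}$, which is at most $N^{-1/7}$ for large $N$. The errors left after the sweep are exactly its wrong updates. A union bound over $\lceil\log_2N\rceil$ sweeps shows that whp all errors disappear. ∎

## References

[1] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.

[2] D. Krotov, J. J. Hopfield. Dense associative memory for pattern recognition. *NIPS*, 2016. arXiv:1606.01164.

[3] R. J. McEliece, E. C. Posner, E. R. Rodemich, S. S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory* 33, 1987.

[4] J. Komlós, R. Paturi. Convergence results in an associative memory model. *Neural Networks* 1, 1988.

[5] C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. *Neural Networks* 1, 1988.

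[6] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.* 168, 2017.

[7] S. S. Venkatesh, P. Baldi. Programmed interactions in higher-order neural networks: the outer-product algorithm. *J. Complexity* 7, 1991.

[8] D. Burshtein. Long-term attraction in higher order neural networks. *IEEE Trans. Neural Networks* 9, 1998.

[9] M. Gaikwad. Algorithmic analysis of dense associative memory: finite-size guarantees and adversarial robustness. arXiv:2604.12811, 2026.

[10] E. Richard, A. Montanari. A statistical model for tensor PCA. *NIPS*, 2014.

[11] A. Anandkumar, R. Ge, M. Janzamin. Analyzing tensor power method dynamics in overcomplete regime. *JMLR* 18, 2017.

[12] E. Gardner, B. Derrida, P. Mottishaw. Zero temperature parallel dynamics for infinite range spin glasses and neural networks. *J. Physique* 48, 1987.

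[13] K. Mimura, J. Takeuchi, Y. Sumikawa, Y. Kabashima, A. C. C. Coolen. Dynamical properties of dense associative memory. arXiv:2506.00851, 2025.

[14] Y. Sumikawa, Y. Kabashima. Testing the role of diagonal interactions in high-order Hopfield models via dynamical mean-field theory. arXiv:2604.03115, 2026.

[15] N. Cook. On the singularity of adjacency matrices for random regular digraphs. *Probab. Theory Related Fields* 167, 2017.

[16] M. Raič. A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* 25, 2019.

[17] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[18] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.* 49, 2021.

[19] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2006.

[20] A. Dembo, E. Lubetzky, O. Zeitouni. Universality for Langevin-like spin glass dynamics. *Ann. Appl. Probab.* 31, 2021.
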